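# Asymptotically sharp guarantees for equitable dispersion

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimum differential dispersion problem asks for $m$ out of $n$ elements whose total distances to the other selected elements are as equal as possible. We prove that, for every symmetric matrix of distances in $[0,1]$, some $m$ elements have totals within $m^2/(2(n-m))+O(\sqrt m)$ of one another. For $n^{2/3}\ll m\ll n$ this determines the worst case, which is $(\frac12+o(1))m^2/n$. For distances in $[0,1]$ of negative type, including $L_p$ distances with $1\le p\le2$, a randomized polynomial-time algorithm attains the bound with $O(\sqrt{\log m})$ in place of $O(\sqrt m)$ and provides a tradeoff between equity and efficiency. For these $L_p$ distances and $m=n^\beta$ with $\frac12<\beta<1$, its additive error is asymptotically optimal unless $NP\subseteq BPP$. Finally, for $n^{1/3}\ll r\ll n$, every graph with $n$ nodes has an induced subgraph with $(1-o(1))\sqrt{2rn}$ nodes whose degrees differ by at most $r$, and the constant is best possible.

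*Keywords:* Equitable dispersion; Differential dispersion; Worst-case analysis; Approximation algorithms; Nearly regular induced subgraphs

## 1. Introduction

Let $N=\{1,\dots,n\}$ be a set of elements, and let $D=[d_{ij}]$ be a symmetric matrix of inter-element distances with zero diagonal. The triangle inequality is not assumed. For $M\subseteq N$ and $i\in M$, put $c(M,i)=\sum_{j\in M}d_{ij}$. The *efficiency* and the *differential dispersion* of $M$ are, respectively,

$$z(M)=\sum_{i<j;\ i,j\in M}d_{ij},\qquad f(M)=\max_{i\in M}c(M,i)-\min_{i\in M}c(M,i).$$

A *selection* is a subset of prescribed cardinality $m$. Maximizing $z$ over all selections is the classical *Maxsum DP*. Minimizing $f$ is the *minimum differential dispersion problem (Min-Diff DP)*.

Prokopyev, Kong and Martinez-Torres [10] introduced Min-Diff DP as a model of equity in facility location and group selection. They proved that it is strongly NP-hard, related it to finding the least irregular induced subgraph, and proposed studying the balance between efficiency and equity. Subsequent work has produced effective heuristics (see, e.g., [4,7,15]). We are not aware, however, of a nontrivial approximation guarantee for the problem. By contrast, Maxsum DP has a polynomial-time approximation scheme for distances of negative type [3].

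This paper asks how much equity can always be achieved, and how much can be achieved efficiently. If each element had a fixed total, we could sort the elements and apply the pigeonhole principle to blocks of $m$ consecutive ones. The difficulty is that the totals depend on the selection. We show that the pigeonhole bound nevertheless survives, up to a rounding error, for every symmetric matrix. Symmetry is essential: if $d_{ij}=1$ for $i<j$ and $d_{ij}=0$ otherwise, then $f(M)=m-1$ for every selection.

The closest earlier result concerns graphs. Theorem 1.2 of Alon, Krivelevich and Sudakov [1], applied to a graph or its complement, gives for each small fixed $\varepsilon$ an induced subgraph with $m\ge\exp(-O(\varepsilon^{-2}\log\varepsilon^{-1}))\,n$ nodes whose degrees differ by at most $\varepsilon m$. Our bound replaces this exponentially small fraction by $2\varepsilon/(1+2\varepsilon)-o(1)$, and it remains effective when $\varepsilon$ is polynomially small in $n$. Requiring exactly equal degrees leads to a problem of Erdős, Fajtlowicz and Staton, for which Dyson and McKay [5] recently proved the upper bound $(1+o(1))\sqrt{2en}$. We obtain no new bound for exact regularity.

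Section 2 states the results. Section 3 proves the main bound for a continuous relaxation, and Section 4 rounds its solutions. Section 5 gives worst-case instances and the matching hardness result. Section 6 treats graphs. Section 7 presents the algorithm, and Section 8 lists open questions.

## 2. Equity guarantees

We assume that $3\le m<n$. The letter $C$ denotes a sufficiently large absolute constant, and $a\ll b$ means $a/b\to0$ as $n\to\infty$.

**Theorem 1.** *Every instance with $0\le d_{ij}\le1$ has a selection $M$ with*

$$f(M)\le\frac{m^2}{2(n-m)}+C\sqrt m .$$

*For all $n$ and $m$, there is such an instance in which every selection has $f(M)\ge\frac{(m-1)(m-2)}{2(n-1)}$. Hence, for $n^{2/3}\ll m\ll n$, the largest optimal value of Min-Diff DP over these instances is $(\frac12+o(1))m^2/n$.*

Adding a constant to all off-diagonal entries does not change $f$. The upper bound therefore applies to arbitrary real distances after multiplication by $\max_{i\ne j}d_{ij}-\min_{i\ne j}d_{ij}$.

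The matrix $D$ is of *negative type* if $u^TDu\le0$ whenever $\sum_iu_i=0$. By results of Schoenberg [12], this holds if and only if $d_{ij}=\|\phi_i-\phi_j\|^2$ for some Euclidean vectors $\phi_i$, and it holds for all $L_p$ distances with $1\le p\le2$, in any dimension.

To describe efficiency, let

$$P=\Big\{x\in[0,1]^n:\sum_ix_i=m\Big\},\qquad Z(x)=\tfrac12x^TDx,\qquad z^*=\max_{x\in P}Z(x),$$

and, for $0\le k\le n-m$, let

$$z_k=\min_{N'\subseteq N,\ |N'|=n-k}\ \ \max_{M\subseteq N',\ |M|=m}z(M).$$

Thus $z^*$ is the value of the continuous relaxation of Maxsum DP, and $z_k$ is the efficiency that remains attainable after the most damaging withdrawal of $k$ candidates.

**Theorem 2.** *Given a rational matrix $D$ of negative type with $0\le d_{ij}\le1$ and an integer $1\le k\le n-m$, one can find in expected polynomial time a selection $M$ with*

$$f(M)\le\frac{z^*-z_k}{k}+C\sqrt{\log m},\qquad z(M)\ge z_k-Cm\sqrt{\log m}.$$

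*In particular, $k=n-m$ gives $f(M)\le\frac{m^2}{2(n-m)}+C\sqrt{\log m}$.*

Up to the error terms, the inequity is at most the average loss of efficiency per withdrawn candidate. The next result shows that the constant $\frac12$ is also a computational threshold.

**Theorem 3.** *Fix rational numbers $p\in[1,2]$, $\beta\in(0,1)$ and $\varepsilon\in(0,\frac14)$. For instances given by $n$ rational points of $L_p$ diameter at most $1$, with $m=n^\beta$ and the dimension part of the input, it is NP-hard to distinguish between*

$$\min_Mf(M)\le\varepsilon\frac{m^2}{n}\qquad\text{and}\qquad\min_Mf(M)\ge\Big(\frac12-\varepsilon\Big)\frac{m^2}{n}.$$

Since $f\ge0$, Theorems 2 and 3 give the following corollary. (Irrational distances are handled at the end of Section 7.)

**Corollary 1.** *On the instances of Theorem 3 with $\beta>\frac12$, Min-Diff DP can be approximated in expected polynomial time with additive error $(\frac12+o(1))m^2/n$. No smaller constant than $\frac12$ is achievable unless $NP\subseteq BPP$.*

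Finally, write $\Delta$ and $\delta$ for maximum and minimum degree. Let $h(n,r)$ be the largest $m$ such that every graph with $n$ nodes has an induced subgraph with at least $m$ nodes and $\Delta-\delta\le r$. This is the extremal version of the decision problem in [10, Corollary 3].

**Theorem 4.** *If $n^{1/3}\ll r\ll n$, then $h(n,r)=(1+o(1))\sqrt{2rn}$.*

## 3. Continuous relaxation

In this section $D$ is any real symmetric matrix, with arbitrary diagonal. For a vector $a$, let $\operatorname{osc}(a)=\max_ia_i-\min_ia_i$. For $x\in P$, define

$$F(x)=\max_{i:\,x_i>0}(Dx)_i-\min_{i:\,x_i>0}(Dx)_i .$$

If $x$ is the incidence vector of $M$ and the diagonal is zero, then $F(x)=f(M)$ and $Z(x)=z(M)$.

We look for a fractional selection that occupies $m$ consecutive positions when all $n$ elements are ranked by their total distance to that same selection. Such selections are stationary points of a potential. Moving the block down by one rank lowers the potential by approximately the width of the block, so the widths telescope.

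### 3.1. Blocks of consecutive ranks

For $v\in\mathbb R^n$, let $v_{[1]}\ge\dots\ge v_{[n]}$ be its sorted entries. Put

$$S_k(v)=v_{[k+1]}+\dots+v_{[k+m]}\qquad(0\le k\le n-m),$$

$$w_k(v)=S_k(v)-S_{k+1}(v)=v_{[k+1]}-v_{[k+m+1]}\ge0\qquad(0\le k<n-m).$$

We smooth $S_k$ by quadratic regularization, as in [9]. Fix $0<\varepsilon<\frac12$. For $0\le j\le n$, let

$$T_j(v)=\max\Big\{v^Tx+\frac\varepsilon2\sum_ix_i(1-x_i):\ x\in[0,1]^n,\ \sum_ix_i=j\Big\},$$

and let $Y_j(v)$ be the unique maximizer. Define $Q_k=T_{k+m}-T_k$ and $X_k=Y_{k+m}-Y_k$.

**Lemma 1.** *For $0\le k\le n-m$ and $v,a\in\mathbb R^n$:*

(a) *$\nabla Q_k=X_k$, the map $X_k$ is Lipschitz, and $X_k(v)\in P$;*

(b) *if $X_k(v)_i>0$, then $v_{[k+m]}-\varepsilon\le v_i\le v_{[k+1]}+\varepsilon$;*

(c) *$|Q_k(v)-S_k(v)|\le\varepsilon n$ and $|Q_k(v)-v^TX_k(v)|\le\varepsilon n$;*

(d) *$Q_k(v+a)\le Q_k(v)+a^TX_k(v)+n\operatorname{osc}(a)^2/(8\varepsilon)$.*

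**Proof.** The vector $Y_j(v)$ is the Euclidean projection of $v/\varepsilon$ onto the feasible set. Hence $Y_j$ is $(1/\varepsilon)$-Lipschitz, and it is the gradient of the convex function $T_j$. The optimality conditions give a number $\tau_j$ with

$$Y_j(v)_i=\min\{1,\max\{0,(v_i-\tau_j)/\varepsilon\}\}.$$

Comparing coordinate sums shows that $\tau_{k+m}<\tau_k$. Thus $Y_{k+m}(v)\ge Y_k(v)$ coordinatewise, and (a) follows.

If $X_k(v)_i>0$, then $Y_{k+m}(v)_i>0$ and $Y_k(v)_i<1$, so $\tau_{k+m}<v_i<\tau_k+\varepsilon$. If $v_i<v_{[k+m]}-\varepsilon$, then $k+m$ coordinates of $Y_{k+m}(v)$ other than the $i$th equal $1$, and the coordinate sum exceeds $k+m$. If $v_i>v_{[k+1]}+\varepsilon$, then $n-k$ coordinates of $Y_k(v)$ other than the $i$th vanish, and the coordinate sum is less than $k$. Both are impossible, which proves (b).

The regularizing term lies in $[0,\varepsilon n]$. Hence $T_j(v)$ exceeds each of $v_{[1]}+\dots+v_{[j]}$ and $v^TY_j(v)$ by an amount in $[0,\varepsilon n]$. This gives (c).

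Adding a constant to all entries of $a$ changes both sides of (d) equally, so we may assume that $|a_i|\le\operatorname{osc}(a)/2$ for all $i$. Now (d) follows from

$$T_{k+m}(v+a)\le T_{k+m}(v)+a^TY_{k+m}(v)+\frac{\|a\|^2}{2\varepsilon},\qquad T_k(v+a)\ge T_k(v)+a^TY_k(v).\qquad\square$$

For $y\in\mathbb R^n$, define the potential

$$\Phi_k(y)=Q_k(Dy)-Z(y),\qquad\text{so that}\qquad\nabla\Phi_k(y)=D\big(X_k(Dy)-y\big).$$

Since $x^TDy-Z(y)=Z(x)-Z(x-y)$, Lemma 1(c) gives

$$|\Phi_k(y)-Z(x)+Z(x-y)|\le\varepsilon n\qquad\text{for }x=X_k(Dy),\tag{1}$$

and, for $k<n-m$,

$$\Phi_{k+1}(y)\le\Phi_k(y)-w_k(Dy)+2\varepsilon n.\tag{2}$$

By Lemma 1(b), every convex combination $x$ of $X_k(Dy)$ and $X_{k+1}(Dy)$ satisfies

$$F(x)\le w_k(Dy)+2\varepsilon+\operatorname{osc}\big(D(x-y)\big).\tag{3}$$

### 3.2. Existence of an equitable fractional selection

The potential can be unbounded above and below, so the starting point of a descent must be chosen with care. For this we use the linking argument behind Rabinowitz's saddle point theorem [11]. Extracting an estimate from the monotone dependence on a parameter is in the spirit of Struwe's monotonicity trick [14].

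**Proposition 1.** *Let $z_*=\min_{x\in P}Z(x)$. For every real symmetric $D$ there is $x\in P$ with*

$$F(x)\le\frac{z^*-z_*}{n-m}.$$

**Proof.** The value $F(x)$ is lower semicontinuous in the pair $(D,x)$, because the support of $x$ is contained in the support of every sufficiently close point of $P$. Also, $P$ is compact, and $z^*,z_*$ are continuous in $D$. We may therefore assume that $D$ is nonsingular, and it suffices to prove the bound up to an error that tends to zero with $\varepsilon$.

Put $L=n-m$. Define $\Phi_t$ and $X_t$ for real $t\in[-1,L+1]$ by interpolating linearly between consecutive integers in $[0,L]$ and keeping them constant in $t$ on $[-1,0]$ and on $[L,L+1]$. Let $g_t(y)=\nabla\Phi_t(y)=D(X_t(Dy)-y)$. For a parameter $\Lambda>0$, consider the differential equation

$$y'(t)=-\Lambda\,\frac{g_t(y(t))}{1+\|g_t(y(t))\|},\qquad-1\le t\le L+1.\tag{4}$$

Its right-hand side is continuous, Lipschitz in $y$, and bounded in norm by $\Lambda$. Thus the map $\Psi:y(-1)\mapsto y(L+1)$ is well defined and continuous, and $\|\Psi(y)-y\|\le\Lambda(L+2)$.

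*Choice of a trajectory.* Write $\mathbb R^n=H_+\oplus H_-$, where $H_+$ and $H_-$ are spanned by the eigenvectors of $D$ with positive and negative eigenvalues, respectively. Let $\pi$ be the orthogonal projection onto $H_+$. The map $y\mapsto\pi(y-\Psi(y))$ sends the closed ball of radius $\Lambda(L+2)$ in $H_+$ into itself. By Brouwer's theorem it has a fixed point, at which $\pi(\Psi(y))=0$. Hence (4) has a solution with

$$y(-1)\in H_+,\qquad y(L+1)\in H_-.$$

Fix this solution, and put $\varphi(t)=\Phi_t(y(t))$ and $g(t)=g_t(y(t))$.

The functions $|Q_k(Dy)|$ grow at most linearly in $\|y\|$, whereas $Z$ is positive definite on $H_+$ and negative definite on $H_-$. Consequently there is a number $B$, independent of $\Lambda$, such that $\Phi_0\le B$ on $H_+$ and $\Phi_L\ge-B$ on $H_-$. In particular, $\varphi(-1)-\varphi(L+1)\le2B$.

*The trajectory is nearly stationary at most times.* Let $w(t)=w_{\lfloor t\rfloor}(Dy(t))$ for $t\in[0,L)$, and let $w(t)=0$ otherwise. The function $\varphi$ is continuous and piecewise continuously differentiable. By (2) and (4), for non-integer $t$,

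$$\varphi'(t)\le-w(t)+2\varepsilon n-\Lambda\frac{\|g(t)\|^2}{1+\|g(t)\|}.\tag{5}$$

Since $w\ge0$, integration gives

$$\int_{-1}^{L+1}\frac{\|g(t)\|^2}{1+\|g(t)\|}\,dt\le\frac{2B+2\varepsilon n(L+2)}{\Lambda}.\tag{6}$$

As $D$ is nonsingular, there is $\gamma>0$ such that $\|Du\|\le\gamma$ implies $|Z(u)|\le\varepsilon$ and $\operatorname{osc}(Du)\le\varepsilon$. Call $t$ *good* if $\|g(t)\|\le\gamma$. At a good time these two estimates hold for $u=X_t(Dy(t))-y(t)$. By (6), if $\Lambda$ is large enough, the times that are not good have measure less than $\varepsilon$.

*Telescoping.* Choose good times $t_0\in[-1,0]$ and $t_1\in[L,L+1]$. By (1),

$$\varphi(t_0)\le z^*+\varepsilon(n+1),\qquad\varphi(t_1)\ge z_*-\varepsilon(n+1).$$

Integrating (5) from $t_0$ to $t_1$ yields $\int_0^Lw(t)\,dt\le z^*-z_*+O(\varepsilon n^2)$. Hence some good $t\in[0,L)$ satisfies

$$w(t)\le\frac{z^*-z_*+O(\varepsilon n^2)}{L-\varepsilon}.$$

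By (3), the point $x=X_t(Dy(t))\in P$ has $F(x)\le w(t)+3\varepsilon$. Letting $\varepsilon\to0$ completes the proof. $\square$

## 4. Rounding to 0–1 solutions

We round one binary digit at a time, following Lovász, Spencer and Vesztergombi [8]. An element whose weight has dropped to zero no longer imposes a constraint, which makes the error independent of $n$. Two known results supply the signs.

- *Spencer's theorem* [13]. There is an absolute constant $K$ such that every matrix $A$ with entries in $[-1,1]$, at most $q$ rows and at most $q$ columns has a sign vector $\sigma$ with $\|A\sigma\|_\infty\le K\sqrt q$.
- *The Gram–Schmidt walk* [2, Theorem 1.3]. Given vectors $v_s$ of Euclidean norm at most $1$, a randomized polynomial-time algorithm finds signs $\sigma_s$ such that $W=\sum_s\sigma_sv_s$ satisfies $\mathbb E\,e^{\langle\theta,W\rangle}\le e^{20\|\theta\|^2}$ for every vector $\theta$.

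**Proposition 2.** *Let $0\le d_{ij}\le1$, $d_{ii}=0$ and $x\in P$.*

(a) *There is a selection $M$ with $f(M)\le F(x)+O(\sqrt m)$.*

(b) *If $D$ is of negative type and $D,x$ are rational, one can find in expected polynomial time a selection $M$ with $f(M)\le F(x)+O(\sqrt{\log m})$ and $z(M)\ge Z(x)-O(m\sqrt{\log m})$.*

**Proof.** Let $J=\lceil\log_2n\rceil$. Replace each $2^Jx_i$ by its floor or ceiling, preserving the sum, and divide by $2^J$. The resulting point $x^J\in P$ has support contained in that of $x$, and $\|x^J-x\|_1\le1$. Therefore $F(x^J)\le F(x)+2$ and $Z(x^J)\ge Z(x)-m$.

Suppose that $j\ge1$ and that the coordinates of $x^j\in P$ are multiples of $2^{-j}$. Its support $U$ has at most $q=2^jm$ elements. Since $q$ is even, the indices $i$ for which $2^jx_i^j$ is odd can be grouped into pairs $(a_s,b_s)$. For signs $\sigma_s$, let

$$u=2^{-j}\sum_s\sigma_s(\mathbf e_{a_s}-\mathbf e_{b_s}),\qquad x^{j-1}=x^j+u,$$

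where $\mathbf e_i$ is the $i$th unit vector. Then $x^{j-1}\in P$, its coordinates are multiples of $2^{-(j-1)}$, and its support lies in $U$. Thus

$$F(x^{j-1})\le F(x^j)+\eta_j,\qquad\text{where }\eta_j=\max_{i,l\in U}\big((Du)_i-(Du)_l\big).$$

The final point $x^0$ is the incidence vector of a selection.

For (a), apply Spencer's theorem to the matrix with entries $d_{ia_s}-d_{ib_s}$, $i\in U$. This gives $\eta_j\le2K2^{-j/2}\sqrt m$, and these bounds sum to $O(\sqrt m)$.

For (b), write $d_{il}=\|\phi_i-\phi_l\|^2$ and run the Gram–Schmidt walk on the vectors $\phi_{a_s}-\phi_{b_s}$. The walk uses only their inner products, which are rational and can be computed from $D$. Fix $l\in U$. Since $\sum_iu_i=0$,

$$(Du)_i-(Du)_l=-2^{1-j}\langle\phi_i-\phi_l,W\rangle .$$

For $\|\theta\|\le1$, the exponential moment bound gives $\Pr(|\langle\theta,W\rangle|\ge\lambda)\le2e^{-\lambda^2/80}$. By a union bound over $i\in U$, with probability at least $\frac12$,

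$$\eta_j\le2^{2-j}\sqrt{80\ln(4q)}.$$

Repeat the walk until this inequality holds. Then $\sum_j\eta_j=O(\sqrt{\log m})$.

Reversing all signs if necessary, we also have $u^TDx^j\ge0$. Since $u$ is supported on $U$, sums to zero and has $\|u\|_1\le m$, it follows that $Z(x^{j-1})-Z(x^j)\ge\frac12u^TDu\ge-m\eta_j$. Summing over $j$ proves (b). $\square$

For distances in $[0,1]$ we have $0\le Z\le m^2/2$ on $P$. Propositions 1 and 2(a) therefore prove the upper bound in Theorem 1.

## 5. Worst-case instances and computational complexity

### 5.1. Staircase instances

Fix $p\in[1,2]$ and assign a *level* $b_i\in[0,1]$ to each element. The points $2^{-1/p}b_i\mathbf e_i$ have $L_p$ distances

$$d_{ij}=\mu(b_i,b_j)\le1,\qquad\text{where }\mu(a,b)=\Big(\frac{a^p+b^p}{2}\Big)^{1/p}.$$

We call this a *staircase with step $s$* if distinct levels differ by at least $s$ and each level is used at most $m-1$ times.

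**Proposition 3.** *Let $M$ be a selection in a staircase with step $s$. If $p=1$, then $f(M)\ge(m-2)s/2$. If $1\le p\le2$ and all levels are at least $\eta>0$, then*

$$f(M)\ge(m-2)\,\frac s2\Big(1-\frac{s}{4\eta}\Big).$$

**Proof.** Let $i$ and $j$ have the highest and the lowest level in $M$. These levels differ. Take $l\in M\setminus\{i,j\}$ and put $a=b_l$. Then $d_{il}\ge a\ge d_{jl}$, and either $b_i\ge a+s$ or $b_j\le a-s$.

In the first case, the power mean inequality gives $d_{il}\ge a+s/2$. In the second case $d_{jl}\le\mu(a-s,a)$. This equals $a-s/2$ for $p=1$, and in general it is at most

$$\sqrt{(a-s/2)^2+s^2/4}\le a-\frac s2+\frac{s^2}{8\eta}.$$

Both claims follow from $f(M)\ge c(M,i)-c(M,j)=\sum_{l\in M\setminus\{i,j\}}(d_{il}-d_{jl})$. $\square$

Take $p=1$ and levels $0,s,2s,\dots,1$, where $1/s=\lfloor(n-1)/(m-1)\rfloor$. There are $\lceil n/(m-1)\rceil$ levels, which is enough for $n$ elements. Proposition 3 gives the lower bound in Theorem 1 and completes its proof.

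When $m-1$ divides $n$, this instance gives $f(M)\ge\frac{(m-1)(m-2)}{2(n-m+1)}$. So the denominator $n-m$ in Theorem 1 is also asymptotically correct when $n/(m-1)$ is a fixed integer.

### 5.2. Hardness of approximation

We place a small instance of INDEPENDENT SET, which is NP-complete [6], above a staircase. Forcing a reference element into the selection through the cardinality constraint is an idea from [10, Proposition 8].

**Proof of Theorem 3.** Let $G=(V,E)$ have $q$ nodes and at least one edge, and let $1\le\kappa\le q$. The question is whether $G$ has an independent set of size $\kappa$. By adding isolated nodes and increasing $\kappa$ accordingly, we may assume that $q$ is large in terms of the fixed parameters. Write $\beta=\beta_1/\beta_2$ with positive integers $\beta_1<\beta_2$, and set

$$n=q^{18\beta_2},\quad m=q^{18\beta_1},\quad\omega=\frac mn\le q^{-18},\quad\rho=\omega^{2/3},\quad t=\frac m{q^2},\quad\eta=\frac\varepsilon4 .$$

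*Construction.* There are three kinds of elements, and each element $i$ receives a number $\alpha_i$.

- There are $m-\kappa t$ *anchors*, with $\alpha_i=1-3\rho$.
- Each node $v$ has a class $C_v$ of $t$ *copies*, with $\alpha_i=1-3\rho+2\rho\frac{t-1}{m-2}\le1-2\rho$.
- The remaining elements form a staircase with step $s=(1-3\eta)\omega$ and levels $b_i\in[\eta,1-\eta]$, and they have $\alpha_i=b_i^p$. Enough levels are available because $(1-2\eta)/s\ge n/(m-1)$ for large $q$.

For $i\ne j$, let $\theta_{ij}=1$ if $i$ and $j$ are copies of the same node, let $\theta_{ij}=-1/|E|$ if they are copies of adjacent nodes, and let $\theta_{ij}=0$ otherwise. We construct points whose $L_p$ distances satisfy

$$d_{ij}^p=\frac{\alpha_i+\alpha_j}{2}-\rho\,\theta_{ij}.\tag{7}$$

Regard every element other than a copy as a class of its own. Assign to the classes distinct rows of a Sylvester–Hadamard matrix of order at most $2n$. For each edge $vw$, with its ends in a fixed order, form a block of coordinates in which every element receives the row of its class, except that the elements of $C_w$ receive the negative of the row of $C_v$.

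Concatenating the blocks gives vectors $\chi_i\in\{\pm1\}^R$, with $R\le2n|E|$ and $\langle\chi_i,\chi_j\rangle=R\theta_{ij}$. Hence $\|\chi_i-\chi_j\|_p^p=2^{p-1}R(1-\theta_{ij})$. Scale the vectors so that this quantity becomes $\rho(1-\theta_{ij})$, and give element $i$ one private coordinate of value $((\alpha_i-\rho)/2)^{1/p}$. This yields (7), and $d_{ij}^p\le1-\rho$ for all pairs.

Consider a selection $M$ that contains only anchors and copies, and let $y_v=|M\cap C_v|$. Since $qt<m$, it contains an anchor $i_0$. All anchors in $M$ have the same total. Within $M$ we have $d_{ij}^p\in[1-4\rho,1]$, so $d_{ij}=1+(d_{ij}^p-1)/p+O(\rho^2)$. Moreover,

$$\sum_{j\in M\setminus\{i\}}d_{ij}^p=\frac{m-2}{2}\alpha_i+\frac12\sum_{j\in M}\alpha_j-\rho\sum_{j\in M\setminus\{i\}}\theta_{ij}.$$

Therefore, for $i\in M\cap C_v$,

$$c(M,i)-c(M,i_0)=\frac\rho p\Big(t-y_v+\frac1{|E|}\sum_{w:\,vw\in E}y_w\Big)+O(m\rho^2).\tag{8}$$

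Note that $m\rho^2=o(m\omega)$ and $m\omega=m^2/n$.

*Suppose that $G$ has an independent set of size $\kappa$.* Select all anchors and all copies of the nodes in that set. The bracket in (8) vanishes, so $f(M)\le\frac\varepsilon2m\omega$ for large $q$.

*Suppose that $G$ has no such set.* Let $M$ be any selection. There are three cases.

- If $M$ contains only anchors and copies, then $\sum_vy_v\ge\kappa t$. At least $\kappa$ nodes have $y_v\ge t/q$, since otherwise this sum would be less than $(\kappa-1)t+t$. Two of these nodes are adjacent. By (8) and $p|E|\le q^2$, we get $f(M)\ge m\rho/q^5-o(m\omega)$. This exceeds $m\omega$, because $\rho/\omega\ge q^6$.
- If $M$ lies in the staircase, then Proposition 3 gives $f(M)\ge(\frac12-2\eta)m\omega$ for large $q$.
- Otherwise $M$ contains an anchor or copy $i$ and a staircase element $j$. For each other $l\in M$, (7) gives $d_{il}^p-d_{jl}^p\ge(\eta-3\rho)/2-\rho\ge\eta/4$. Since $p\le2$ and all distances are at most $1$, we get $d_{il}-d_{jl}\ge\eta/8$. Thus $f(M)\ge(m-2)\eta/8\ge m\omega$.

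In all cases $f(M)\ge(\frac12-\frac\varepsilon2)m\omega$.

Finally, round the coordinates to rationals so that each distance changes by at most $n^{-3}$. The diameter stays below $1$, and every value $f(M)$ changes by $o(m\omega)$. The whole construction takes time polynomial in $q$. $\square$

## 6. Graph-theoretic interpretation

If $D$ is an adjacency matrix, then $f(M)$ is the value of $\Delta-\delta$ for the subgraph induced by $M$. Theorem 1 thus bounds $h(n,r)$ from below. For the upper bound we use a random graph whose edge probabilities form a staircase. Inhomogeneous random graphs were used to exclude exactly regular subgraphs in [1,5], and additive edge probabilities appear in [5, Section 2].

**Proof of Theorem 4.** Fix $\varepsilon\in(0,1)$. For $m=\lfloor(1-\varepsilon)\sqrt{2rn}\rfloor$ we have $m=o(n)$ and $\sqrt m=o(r)$. The bound in Theorem 1 is then $((1-\varepsilon)^2+o(1))r\le r$, so $h(n,r)\ge m$ for large $n$.

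For the upper bound, join $i,j\in N$ independently with probability $(i+j)/(2n)$. For a set $M$ of any size $m$, the degree of $i\in M$ in the induced subgraph is

$$\frac{m-2}{2n}\,i+\frac1{2n}\sum_{j\in M}j+\xi_i(M),\tag{9}$$

where $\xi_i(M)$ has mean zero. Let $\lambda(M)$ be the least positive integer $\lambda$ such that $\sum_{i\in M}|i-a|\le\lambda m^2$ for some real $a$. We claim that, with probability $1-o(1)$, all sets $M$ with $m\ge\sqrt n$ satisfy

$$\sum_{i\in M}|\xi_i(M)|\le3m^{3/2}\sqrt{\lambda(M)}.\tag{10}$$

In the definition of $\lambda(M)$ we can take $a\in N$ to be a median of $M$. For a fixed integer $a$, the number of sets of size $m$ with $\sum_{i\in M}|i-a|\le\lambda m^2$ is at most

$$\frac{e^m}{m!}\Big(\sum_{i\in\mathbb Z}e^{-|i-a|/(\lambda m)}\Big)^m\le\frac{e^m(3\lambda m)^m}{m!}\le(3e^2\lambda)^m .$$

For fixed $M$ and signs $\sigma_i$, the sum $\sum_i\sigma_i\xi_i(M)$ consists of $\binom m2$ independent centered terms, one for each pair, and each term ranges over an interval of length at most $2$. By Hoeffding's inequality, the sum exceeds $3m^{3/2}\sqrt\lambda$ with probability at most $e^{-9\lambda m}$. Taking all $2^m$ sign vectors into account, the probability that (10) fails for some $M$ is at most

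$$n\sum_{m\ge\sqrt n}\ \sum_{\lambda\ge1}(6e^2\lambda e^{-9\lambda})^m\le n\sum_{m\ge\sqrt n}\ \sum_{\lambda\ge1}e^{-5\lambda m}=o(1).$$

Fix a graph that satisfies (10). Suppose that a set $M$ of size $m\ge(1+\varepsilon)\sqrt{2rn}$ induces a subgraph with $\Delta-\delta\le r$. By (9), there is a real $a$ such that

$$\Big|\frac{m-2}{2n}(i-a)+\xi_i(M)\Big|\le\frac r2\qquad(i\in M).$$

Put $R=rn/(m-2)$ and $\varepsilon'=\varepsilon/(1+\varepsilon)$. For large $n$ we have $2R\le(1-\varepsilon')m$. By (10),

$$\sum_{i\in M}\max\{0,|i-a|-R\}\le\zeta m^2\sqrt{\lambda(M)},\qquad\zeta=\frac{6n}{(m-2)\sqrt m}.\tag{11}$$

Here $\zeta=o(1)$ uniformly in $M$, because $m\ge\sqrt{2rn}\gg n^{2/3}$.

If $\lambda(M)\ge2$, its minimality and (11) give $\lambda(M)-1<\frac12+\zeta\sqrt{\lambda(M)}$, which is impossible for $\zeta\le\frac13$. Hence $\lambda(M)=1$, and the right-hand side of (11) is $o(m^2)$.

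On the other hand, $M$ consists of distinct integers, so at least $\varepsilon'm/2-1$ of them are farther than $R+\varepsilon'm/4$ from $a$. The left-hand side of (11) is therefore at least $(\varepsilon'm/2-1)\varepsilon'm/4$, a contradiction for large $n$. $\square$

## 7. Polynomial-time solution for distances of negative type

Let $D$ be of negative type, with entries in $[0,1]$. The form $\nu(u)=-u^TDu$ is positive semidefinite on the vectors with coordinate sum zero. For such a vector $u$, the Cauchy–Schwarz inequality applied to $u$ and $\mathbf e_i-\mathbf e_j$ gives $((Du)_i-(Du)_j)^2\le2d_{ij}\nu(u)$. Hence

$$\operatorname{osc}(Du)^2\le2\nu(u).\tag{12}$$

In this setting, moving $y$ toward $X_j(Dy)$ lowers the potential and keeps $y$ in $P$, so no fixed point theorem is needed. We use the notation of Section 3.1 with $\varepsilon=1/n$.

**Algorithm 1.** Descent through the ranks

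*Input:* $D$, $m$ and $k$. *Output:* a selection $M$.

1. Set $y\leftarrow(m/n,\dots,m/n)$.
2. For $j=0,\dots,k-1$:
   - while $u=X_j(Dy)-y$ satisfies $\nu(u)>1$, set $y\leftarrow y+u/n^2$;
   - record $y^j=y$ and $x^j=X_j(Dy)$.
3. Choose the recorded point $x^j$ with the smallest value of $F$, round it by Proposition 2(b), and return the result.

**Proof of Theorem 2.** *Running time.* Every iterate lies in $P$, where $|\Phi_j|\le m^2+1$. With $\gamma=n^{-2}$, Lemma 1(d) and (12) give

$$\Phi_j(y+\gamma u)\le\Phi_j(y)-\gamma\nu(u)+\gamma^2\nu(u)\Big(\frac{n^2}4+\frac12\Big)\le\Phi_j(y)-\frac{\nu(u)}{2n^2}.$$

Each update thus lowers the potential by at least $1/(2n^2)$. By (2), increasing $j$ raises it by at most $2$. There are therefore $O(n^2(m^2+n))$ updates in total.

Each $X_j(Dy)$ is computed by sorting and solving two piecewise linear equations for the thresholds in Lemma 1. If $d$ is a common denominator of $D$, a common denominator of $y$ remains valid after an update once it is multiplied by $n^2\,n!\,d$. All numbers thus have polynomial length.

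*A lower bound on the potential.* We claim that

$$\Phi_j(y)\ge z_j-1\qquad(y\in P,\ 0\le j\le n-m).\tag{13}$$

Delete $j$ elements with the largest entries in $Dy$. The remaining elements contain a selection whose incidence vector $x$ has $Z(x)\ge z_j$. We have $x^TDy\le S_j(Dy)$, and $Z(x-y)\le0$ because $D$ is of negative type. By Lemma 1(c),

$$z_j\le x^TDy-Z(y)+Z(x-y)\le S_j(Dy)-Z(y)\le\Phi_j(y)+1 .$$

*Efficiency.* The stopping rule and (1) give $|\Phi_j(y^j)-Z(x^j)|\le\frac32$. Since $z_j\ge z_k$ for $j\le k$, (13) shows that every recorded point has $Z(x^j)\ge z_k-\frac52$.

*Equity.* For $j<k-1$ we have $\Phi_{j+1}(y^{j+1})\le\Phi_{j+1}(y^j)$. Summing (2) over $j$ and using (13), we obtain

$$\sum_{j=0}^{k-1}w_j(Dy^j)\le\Phi_0(y^0)-\Phi_k(y^{k-1})+2k\le z^*-z_k+\frac52+2k.$$

By (3) and (12), $F(x^j)\le w_j(Dy^j)+2/n+\sqrt2$. The point chosen in Step 3 therefore has $F(x^j)\le(z^*-z_k)/k+7$.

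Proposition 2(b) now gives both inequalities of the theorem. The last assertion follows from $z^*\le m^2/2$ and $z_k\ge0$. $\square$

Irrational distances, such as the $L_p$ distances in Corollary 1, are handled as follows. Approximate the off-diagonal entries symmetrically by rationals to within $n^{-4}$, add $n^{-3}$ to each, and divide by $1+2n^{-3}$. For $u$ with coordinate sum zero, the first operation raises $u^TDu$ by at most $n^{-3}\|u\|^2$, and the second lowers it by exactly $n^{-3}\|u\|^2$. The new matrix is thus of negative type with entries in $[0,1]$, and $f$, $z$, $z^*$ and $z_k$ change by $O(1/n)$.

## 8. Conclusion

For symmetric distances in $[0,1]$ and $n^{2/3}\ll m\ll n$, arbitrary pairwise interactions cause asymptotically no more inequity than the additive staircase. For $L_p$ distances with $1\le p\le2$ and $m=n^\beta$, $\frac12<\beta<1$, the same quantity $m^2/(2n)$ is the threshold of efficient additive approximation, unless $NP\subseteq BPP$.

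Two questions remain open. First, our proof of Theorem 1 for general matrices uses Brouwer's theorem, and we do not know whether its bound can be attained in polynomial time. Second, we do not know whether the term $O(\sqrt m)$ can be replaced by a constant. Such an improvement would show that every graph has an induced subgraph with $\Omega(\sqrt n)$ nodes whose degrees differ by a bounded amount.
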